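# Rank Canonical Correlation Analysis for Restricted Survival Times under Correlated Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank canonical correlation analysis of $d$ right-censored variables is known to be consistent when the censoring times are mutually independent and the sample size $n$ is much larger than $d^2$. We allow the censoring times to have an unknown joint distribution, while remaining independent of the survival times. The target is the Kendall matrix of the survival times restricted to fixed horizons, assumed to have bounded spectral norm. Suppose that each survival time and each censoring time reaches its horizon with probability at least a constant above $1/2$. Then, whatever the dependence within either vector, the matrix can be estimated with spectral error of order $\sqrt{d/n}\,\log^2 n$ for $n\ge d\log(nd)$. This is minimax optimal up to the logarithmic factor. The same upper bound holds for the canonical correlations when the within-set matrices are well conditioned. In contrast, for two sets of comparable size, every estimator that treats the variables one pair at a time needs $n\gg d^2$ for uniform mean square consistency. If each pair of variables is only assumed to remain under observation to its horizons with probability bounded below, then $n\gg d^{3/2}\log^4 n$ suffices. Our estimator comes from a minimax argument and is not computationally efficient.

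*Key words and phrases:* Canonical correlation analysis; Correlated censoring; Hellinger distance; Kendall's τ correlation; Minimax rate.

## 1. Introduction

Canonical correlation analysis (CCA; Hotelling, 1936) summarizes the association between two groups of variables by their most correlated linear combinations. Versions based on Kendall's τ need no moment conditions and do not depend on the measurement scales; see, for example, Yoon et al. (2020). Their accuracy is governed by the spectral norm error in the Kendall matrix. With $d$ variables, $n$ complete observations, and a Kendall matrix of bounded norm, this error is of order $\sqrt{d/n}$ up to a logarithm (Mitra and Zhang, 2014; Wegkamp and Zhao, 2016; Han and Liu, 2017). Related bounds exist for covariance matrices with entries missing completely at random (Lounici, 2014; Cai and Zhang, 2016; Park et al., 2021).

Right-censoring is harder, because whether a value is seen depends on the value. For two survival times, Oakes (1982), Wang and Wells (2000), and Lakhal et al. (2009) study Kendall's τ, and Dabrowska (1988) estimates the joint survival function. Bladt (2026) estimates joint tail probabilities in any fixed dimension. He et al. (2024) introduce a rank CCA for censored data of growing dimension. They assume that the censoring times of a subject are mutually independent, and prove consistency when $d^2\log(nd)=o(n)$. However, the end of a study or the withdrawal of a patient censors many outcomes together. They leave correlated censoring times as an open problem, and suggest weighting each pair of variables by a bivariate Kaplan–Meier estimate.

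We determine, up to logarithms, how many subjects are needed over a broad class of such problems. Throughout, the censoring vector is independent of the survival vector, the times are restricted to fixed horizons, and the Kendall matrix has bounded norm. There are three results.

First, suppose that every survival time and every censoring time reaches its horizon with probability at least a constant above $1/2$. Then the complete-data rate $\sqrt{d/n}$ is attainable up to a factor $\log^2 n$, with no assumption on the dependence among the censoring times. For either vector, the threshold $1/2$ can be replaced by pairwise positivity and a frailty-type condition.

Second, in the same class, pairwise weighting cannot attain this rate. For two sets of comparable size, every estimator that computes each entry from its own two variables has worst-case root mean squared error at least of order $\min(1,d/\sqrt n)$. This holds even if the censoring distribution is known.

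Third, under pairwise positivity alone, $n\gg d^{3/2}\log^4 n$ suffices for consistency.

The difficulty is that one must use many variables jointly, although their joint censoring distribution is too large an object to estimate. Nuisance parameters of this kind can rule out uniformly consistent estimation (Robins and Ritov, 1997). Our main tool, Proposition 1, avoids estimating it. We imagine censoring one pair of subjects by the observed follow-up of another pair. Any function of $r$ components of the resulting sign vector then has an expectation that can be estimated at rate $\sqrt{r\log(nd)/n}$, relative to its root mean square. The construction is information-theoretic, and does not give a fast algorithm.

The proofs borrow a Hellinger inequality from communication complexity (Bar-Yossef et al., 2004), the entropy argument for decorrelation by conditioning (Raghavendra and Tan, 2012), and the construction of estimators from tests (Donoho and Liu, 1991). They also use Maurey's sparsification at many scales, as in Rudelson and Vershynin (2008) and Haviv and Regev (2017).

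Section 2 reviews rank CCA and defines the target. Section 3 constructs the estimator, Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. A Brief Review of Rank CCA

Stack $\widetilde{\mathbf X}\in\mathbb R^p$ and $\widetilde{\mathbf Y}\in\mathbb R^q$ into $\widetilde{\mathbf Z}\in\mathbb R^d$, where $d=p+q$. Let $\mathbf C\in\mathbb R^d$ be a censoring vector independent of $\widetilde{\mathbf Z}$. For each of $n\ge4$ independent and identically distributed subjects, we observe
$$Z_k=\min(\widetilde Z_k,C_k),\qquad \delta_k=I(\widetilde Z_k\le C_k),\qquad k=1,\dots,d.$$

The order of two times beyond the end of follow-up is not identified (Wang and Wells, 2000). We therefore fix horizons $u_1,\dots,u_d$, and from now on $\widetilde Z_k$ and $C_k$ stand for their minima with $u_k$. The corresponding $(Z_k,\delta_k)$ can be computed from the original data.

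For two subjects, put $s_k=\operatorname{sgn}(\widetilde Z_k^{(1)}-\widetilde Z_k^{(2)})$, with $\operatorname{sgn}(0)=0$. The Kendall matrix is
$$\mathbf S=E(\mathbf s\mathbf s^{\mathrm T})=\begin{pmatrix}\mathbf S_{\mathbf{XX}}&\mathbf S_{\mathbf{XY}}\\ \mathbf S_{\mathbf{YX}}&\mathbf S_{\mathbf{YY}}\end{pmatrix}.$$
The rank canonical correlations $\tau_1^c\ge\dots\ge\tau^c_{\min(p,q)}$ are the square roots of the leading eigenvalues of
$$\boldsymbol\Lambda=\mathbf S_{\mathbf{XX}}^{-1}\mathbf S_{\mathbf{XY}}\mathbf S_{\mathbf{YY}}^{-1}\mathbf S_{\mathbf{YX}},$$
whose eigenvectors are the canonical vectors for $\widetilde{\mathbf X}$. An estimator $\widehat{\mathbf S}$ gives $\widehat{\boldsymbol\Lambda}$ and $\widehat\tau_j^c$ by substitution.

We call $\widehat{\mathbf S}$ *pairwise* if each entry $\widehat S_{kl}$ depends on the data only through the $n$ values of $(Z_k,\delta_k,Z_l,\delta_l)$. The estimator of He et al. (2024) is pairwise, and so is the extension they suggest.

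## 3. Methodology

Write $L=\log(nd)$, let $\circ$ be the entrywise product, and let $1/\mathbf A$ be the entrywise reciprocal. The spectral norm is $\|\mathbf A\|$. We also use the Schur multiplier norm
$$\gamma(\mathbf A)=\min\Big\{\max_k\|\alpha_k\|\max_l\|\alpha_l'\|:\ A_{kl}=\langle\alpha_k,\alpha_l'\rangle\text{ for all }k,l\Big\}.$$
For $1\le b\le d$, let $\|\mathbf A\|_b$ and $\gamma_b(\mathbf A)$ be the maxima of these norms over $b\times b$ principal submatrices. The main case is $b=d$; smaller $b$ is relevant to sparse CCA.

### 3.1 Borrowed follow-up

Group the subjects into disjoint pairs, called *units*. For a unit, put
$$T_k=\min(\widetilde Z_k^{(1)},\widetilde Z_k^{(2)}),\qquad D_k=\min(C_k^{(1)},C_k^{(2)}),\qquad \xi=(T_k,s_k)_{k\le d}.$$
Then $\xi$ and $D=(D_k)_{k\le d}$ are independent. The data determine $O=\operatorname{obs}(\xi,D)$, where
$$O_k=\begin{cases}(T_k,s_k),&T_k\le D_k,\\ (D_k,*),&T_k>D_k.\end{cases}\tag{3.1}$$
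Indeed, $T_k\le D_k$ exactly when a subject has an event at the smaller of the two observed times. In that case $s_k=0$ if both subjects do, and otherwise the subject with the event is the earlier one.

If $D$ were recorded, we could keep $s_k$ only when $D_k=u_k$, and the remaining signs would be missing completely at random. But an event hides $D_k$. We consider instead an independent unit $(\xi',D')$, and define
$$m_k=I(T_k'=D_k'=u_k),\qquad \mathbf w=\mathbf m\circ\mathbf s .$$
The mask $\mathbf m$ is observable and independent of $\mathbf s$, so
$$E(\mathbf w\mathbf w^{\mathrm T})=\boldsymbol\Pi\circ\mathbf S,\qquad \Pi_{kl}=E(m_km_l)=\{\Pr(Z_k=u_k,Z_l=u_l)\}^2.\tag{3.2}$$

The vector $\mathbf w$ is not observable, because the first unit has its own censoring. Nevertheless, its expectations can be estimated. Split the sample into two halves of $N=\lfloor n/4\rfloor$ units each.

**Proposition 1.** *Suppose that $\Pr(C_k=u_k)\ge\nu>0$ for every $k$. There is an event $\mathcal E$, determined by the first half and of probability at least $1-n^{-3}/3$, with the following property. For every function $h$ of at most $r$ components of $\mathbf w$, every $\sigma>0$, and every $\ell\ge1$, there is a randomized estimator $\widehat\theta(h,\sigma,\ell)$ such that, conditionally on the first half and on $\mathcal E$,*
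$$\Pr\Big\{|\widehat\theta-Eh(\mathbf w)|>M_0\,\sigma\sqrt{(rL+\ell)/n}\Big\}\le ne^{-\ell}\quad\text{whenever } Eh^2(\mathbf w)\le\sigma^2.$$
*The constant $M_0$ depends only on $\nu$, and the estimator uses no other knowledge of the distributions. Both $h$ and $\sigma$ may depend on the first half.*

The cost is linear in $r$, although the $r$ components may never be under observation together.

### 3.2 The estimator

By (3.2), it is enough to estimate the expected quadratic forms of $(1/\boldsymbol\Pi)\circ\mathbf w\mathbf w^{\mathrm T}$. These involve up to $d$ components, so a direct use of Proposition 1 is too costly. We split them into increments such that those involving more components have smaller variance. The estimator takes as inputs $b$, a bound $K\ge1$ on $\|\mathbf S\|_b$, and a lower bound $\nu^2$ on the entries of $\boldsymbol\Pi$.

*Step 1.* Let $\widehat{\boldsymbol\Pi}$ be the average of $\mathbf m\mathbf m^{\mathrm T}$ over the first half, with entries below $\nu^2$ raised to $\nu^2$. Put
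$$\widehat{\mathbf A}=1/\widehat{\boldsymbol\Pi},\qquad \widehat\Gamma=\gamma_b(\widehat{\mathbf A}),\qquad \mathbf B(\mathbf w)=\widehat{\mathbf A}\circ\mathbf w\mathbf w^{\mathrm T}.$$

*Step 2.* Let $J=\lceil\log_2n\rceil$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $j=1,\dots,J$, let $\mathcal N_j$ consist of the vectors $2^{-j}\sqrt b\sum_{i=1}^{2^j}\zeta_i$ with $\zeta_i\in\{\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. Put $\lambda_j=12\nu^{-2}bL2^{-j}$ and $\psi_j(x)=\operatorname{sgn}(x)(|x|-\lambda_j)_+$. Define $\mathcal G_0=\{0\}$ and
$$\mathcal G_j=\big\{\mathbf w\mapsto\psi_j\big(\mathbf a^{\mathrm T}\mathbf B(\mathbf w)\mathbf a'\big):\mathbf a,\mathbf a'\in\mathcal N_j\big\},\qquad \mathcal H_j=\{g-g':g\in\mathcal G_j,\ g'\in\mathcal G_{j-1}\}.$$

*Step 3.* With the constant $M_1=M_1(\nu)$ of Lemma 5, put
$$\beta^2=M_1K\widehat\Gamma bL,\qquad \sigma_j=3\beta2^{-j/2},\qquad \Delta=9M_0\beta\sqrt{L/n}.$$
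For $h\in\mathcal H_j$, compute $\widehat\theta_{j,h}=\widehat\theta(h,\sigma_j,6\cdot2^jL)$.

*Step 4.* Call a distribution $\mathbb Q$ on $\{0,\pm1\}^d$ *feasible* if $\|E_{\mathbb Q}\mathbf w\mathbf w^{\mathrm T}\|_b\le K$ and
$$|E_{\mathbb Q}h-\widehat\theta_{j,h}|\le\Delta\quad\text{for all $j$ and all $h\in\mathcal H_j$ with }E_{\mathbb Q}h^2\le\sigma_j^2.$$
Set $\widehat{\mathbf S}=E_{\mathbb Q}\mathbf B(\mathbf w)$ for any feasible $\mathbb Q$, and $\widehat{\mathbf S}=\mathbf 0$ if there is none.

**Remark 1.** The estimator is invariant under strictly increasing transformations of each variable and its horizon. A covariate that is never censored needs no horizon. For it, we keep the full sign $s_k$, set $T_k=D_k=u_k$ to an arbitrary constant, and regard the horizon as always reached. The proofs use no relation between $T_k$ and $s_k$.

## 4. Theory

We use three conditions.

**(C1)** $\|\mathbf S\|\le K$.

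**(C2)** $\Pr(Z_k=u_k,Z_l=u_l)\ge\nu>0$ for all $k$ and $l$.

**(C3)** Each of the two vectors $\boldsymbol\chi=\{I(\widetilde Z_k=u_k)\}_k$ and $\boldsymbol\chi=\{I(C_k=u_k)\}_k$ satisfies at least one of the following.

- (a) $E\chi_k\ge\pi$ for all $k$, for a constant $\pi>1/2$.
- (b) There is a real random variable $U$ such that every $E(\chi_k\mid U)$ is nondecreasing in $U$, and every row of $E\operatorname{Cov}(\boldsymbol\chi\mid U)$ has Euclidean norm at most a constant $\omega$.

Condition (C1) bounds the whole matrix, whereas He et al. (2024) bound only $\mathbf S_{\mathbf{XY}}$ from above. We display the dependence on $K$. Condition (C2) is the usual positivity condition for bivariate Kaplan–Meier estimation.

Condition (C3a) concerns only marginal distributions. If both vectors satisfy it, then (C2) holds with $\nu=(2\pi-1)^2$. For the censoring times, $1/2$ is the limit of such a marginal condition: at $\pi=1/2$, two variables may never be followed together, and their τ is then not identified.

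Condition (C3b) allows higher event and censoring rates. It covers a common censoring time, monotone shared frailty models, independent components, and Gaussian copulas whose correlation matrix has bounded norm. In the last two cases, $U$ is constant. Neither version restricts the dependence before the horizons.

**Theorem 1.** *Assume (C1)–(C3), take $b=d$, and let $n\ge dL$. There is a constant $M$, depending only on $\nu,\pi,\omega$, such that*
$$\|\widehat{\mathbf S}-\mathbf S\|\le M\sqrt{Kd/n}\,\log^2n$$
*with probability at least $1-n^{-3}$. The same bound holds for $(E\|\widehat{\mathbf S}-\mathbf S\|^2)^{1/2}$.*

*Suppose also that the eigenvalues of $\mathbf S_{\mathbf{XX}}$ and $\mathbf S_{\mathbf{YY}}$ are at least $\kappa>0$, that all these constants are fixed, and that $d\log^4n=o(n)$. Then*
$$\|\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda\|+\max_j|\widehat\tau^c_j-\tau^c_j|=O_p\big(\sqrt{d/n}\,\log^2n\big).$$

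For the lower bounds, let $\mathcal P$ be the class of models with $\mathbf I/4\preceq\mathbf S\preceq\mathbf I$ in which every $\widetilde Z_k$ and every $C_k$ equals $u_k$ with probability at least $3/4$. Theorem 1 applies to $\mathcal P$ with absolute constants.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold.*

*(i) Every estimator satisfies $\sup_{\mathcal P}E\|\widehat{\mathbf S}_{\mathbf{XY}}-\mathbf S_{\mathbf{XY}}\|^2\ge c\min(1,d/n)$.*

*(ii) Every pairwise estimator satisfies*
$$\sup_{\mathcal P}E\|\widehat{\mathbf S}_{\mathbf{XY}}-\mathbf S_{\mathbf{XY}}\|^2\ge \frac{c\,pq}{\max(n,d^2)},$$
*even if it is given the distribution of $\mathbf C$.*

Thus, for $p\asymp q$, the required sample size is $d$ up to logarithms, but at least of order $d^2$ for pairwise estimators. Our last theorem drops (C3) and allows $d>n$.

**Theorem 3.** *Assume (C2), $\|\mathbf S\|_b\le K$, and $n\ge bL$. Put $\Gamma=\gamma_b(1/\boldsymbol\Pi)$. With probability at least $1-n^{-3}$,*
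$$\|\widehat{\mathbf S}-\mathbf S\|_b\le ML^2\sqrt{K\Gamma b/n},$$
*where $M$ depends only on $\nu$. We always have $\Gamma\le\nu^{-2}\sqrt b$, and $\Gamma$ is bounded in terms of $\nu,\pi,\omega$ under (C3).*

In particular, under (C1) and (C2) alone, with $K$ and $\nu$ fixed, $\widehat{\mathbf S}$ is consistent in spectral norm when $d^{3/2}\log^4n=o(n)$.

## 5. Conclusion

Under (C1)–(C3), unknown dependence among censoring times costs at most a logarithmic factor in estimating the restricted Kendall matrix. The canonical correlations inherit this bound when the within-set matrices are well conditioned. Attaining the rate requires combining information across more than two variables, so bivariate censoring weights are not enough.

Three questions remain open. We do not know a polynomial-time estimator with this accuracy. Without (C3), our bounds place the required sample size between $d$ and $d^{3/2}$, up to logarithms. Finally, (C2) excludes horizons at which the probability of survival vanishes, and hence the unrestricted τ of continuous censored times.

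## A. Appendix

We use $M$ for constants that depend only on $\nu$, unless stated otherwise, and may change between appearances. The distribution of a random element is denoted by $\mathcal L(\cdot)$.

For distributions on a finite set, let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The Hellinger distance $H$ is a metric and does not increase under Markov kernels. Its square is jointly convex, at most the Kullback–Leibler divergence $\mathrm{KL}$, and at most twice the total variation distance. By the Cauchy–Schwarz inequality,
$$|E_Ph-E_Qh|\le H(P,Q)\{(E_Ph^2)^{1/2}+(E_Qh^2)^{1/2}\}.\tag{A.1}$$

The function $\gamma$ is a norm and satisfies $\gamma(\mathbf A\circ\mathbf A')\le\gamma(\mathbf A)\gamma(\mathbf A')$ (Paulsen, 2002, Chapter 8). By its definition, it is at least the largest absolute entry and at most the largest Euclidean norm of a row. For a positive semidefinite matrix, it equals the largest diagonal entry.

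**Lemma 1** (Kraft, 1955). *Let $\mathcal P_0$ and $\mathcal P_1$ be sets of distributions on a finite set. Suppose that $\sum\min(P_0,P_1)\le\alpha$ for all finite mixtures $P_0$ of $\mathcal P_0$ and $P_1$ of $\mathcal P_1$. Then some randomized test of $\mathcal P_0$ against $\mathcal P_1$ has both error probabilities at most $\alpha$.*

The next lemma is a form of the Pythagorean lemma of Bar-Yossef et al. (2004).

**Lemma 2.** *Let $P(x)=\prod_jp_j(x_j\mid x_{<j})$ and $Q(x)=\prod_jq_j(x_j\mid x_{<j})$ be distributions on a finite product set. Obtain $P'$ from $P$ by replacing $p_j$ with $q_j$ for $j$ in a fixed set of indices. Then $H^2(P,P')\le2H^2(P,Q)$.*

*Proof of Lemma 2.* Write $P=fg$ and $Q=f'g'$, where $f$ and $f'$ collect the factors in the given set. Both $P'=f'g$ and $Q'=fg'$ are distributions, and
$$H^2(P,P')+H^2(Q',Q)=4-2\sum\sqrt{ff'}\,(g+g')\le4-4\sum\sqrt{ff'gg'}=2H^2(P,Q).\qquad\square$$

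Lemmas 3 and 4 concern a discrete model with $r$ components and times in $\{1,\dots,t^*\}$. Thus $\xi$ takes at most $(3t^*)^r$ values, and $\operatorname{obs}$ is defined by (3.1). For a possible observation $o$, let $\mathbf w(\xi,o)$ have $k$th component $s_k$ if the time in $o_k$ is $t^*$, and zero otherwise.

**Lemma 3.** *For every distribution $R$ of an observation, there is a distribution $\Phi(R)$ on $\{0,\pm1\}^r$ with the following property. Let $(\xi,\xi',D)$ have the same distribution as $(\xi',\xi,D)$, and put $O'=\operatorname{obs}(\xi',D)$. If*
$$H\{\mathcal L(\xi,O'),\mu\otimes R\}\le\eta$$
*for some distribution $\mu$, then $H[\mathcal L\{\mathbf w(\xi,O')\},\Phi(R)]\le4\eta$.*

The point is that $\Phi(R)$ does not depend on $\mu$. No independence within the triple is assumed.

*Proof of Lemma 3.* We reveal the triple in time order. All components are active at first, and a component becomes inactive once it is listed. At each time $t=1,\dots,t^*$, three moves are made in turn.

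1. List the active $k$ with $T_k=t$, together with $s_k$.
2. List the active $k$ with $T_k'=t$, together with $s_k'$.
3. List the active $k$ with $D_k=t$.

Call the sequence $x$ of all moves the *history*. It can be computed in two ways.

A component active at a move of type 2 has $D_k\ge t$, and one active at a move of type 3 has $T_k'>t$. Hence a move of type 2 lists the active $k$ with $O_k'=(t,s)$ for some $s\ne*$. A move of type 3 lists those with $O_k'=(t,*)$. This writes the history as $f_1(\xi,O')$, where type 1 is read from the first argument and types 2 and 3 from the second.

Similarly, a component active at type 1 has $D_k\ge t$, and one active at type 3 has $T_k>t$. With $O=\operatorname{obs}(\xi,D)$, the history is therefore also $f_2(\xi',O)$. Here type 2 is read from the first argument and types 1 and 3 from the second.

Let $P_i$ be the image of $\mu\otimes R$ under $f_i$. Because $(\xi',O)$ has the same distribution as $(\xi,O')$, both $P_1$ and $P_2$ are within $\eta$ of the distribution of the history. Thus $H(P_1,P_2)\le2\eta$.

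Each move constrains only one argument. The arguments for which $f_i$ begins with a given segment $x_{<j}$ therefore form a product set. Let $\mathcal B_i(x_{<j})$ be the set of second arguments that meet their constraints. Under $\mu\otimes R$, the conditional distribution of the second argument given $x_{<j}$ is
$$R\{\cdot\mid\mathcal B_i(x_{<j})\},$$
which we define to be $R$ if the conditioning set is null.

Consequently, the transition probabilities of $P_1$ for types 2 and 3 depend only on $R$. So do those of $P_2$ for type 1. Let $P_3$ be the distribution of histories generated by these transition probabilities. It depends only on $R$, and Lemma 2 gives
$$H(P_1,P_3)\le\sqrt2\,H(P_1,P_2)\le2\sqrt2\,\eta .$$

Finally, define a Markov kernel $\mathcal K_R$ from histories to $\{0,\pm1\}^r$. Given $x$, draw $o$ from $R\{\cdot\mid\mathcal B_1(x)\}$. If the time in $o_k$ is $t^*$ and $k$ is listed in a move of type 1, output the listed sign in component $k$. Otherwise output zero.

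In the history $f_1(\xi,o)$, every $k$ for which $o_k$ has time $t^*$ is listed in a move of type 1, since that type comes first. Hence $P_1\mathcal K_R$ is the distribution of $\mathbf w$ under $\mu\otimes R$, which is within $\eta$ of $\mathcal L\{\mathbf w(\xi,O')\}$. Take $\Phi(R)=P_3\mathcal K_R$, and note that $1+2\sqrt2<4$. $\square$

For distributions $F$ of $\xi$ and $G$ of $D$, let $P_{F,G}$ be the distribution of $\operatorname{obs}(\xi,D)$ under $F\otimes G$. Write $E_{F,G}h$ for the expectation of $h[\mathbf w\{\xi,\operatorname{obs}(\xi',D)\}]$ under $F\otimes F\otimes G$.

**Lemma 4.** *Fix $h$, $\sigma>0$, $\rho\ge0$, and $\ell\ge1$, and put $\epsilon^2=\rho+\{\ell+r\log(3t^*)\}/N$. Let $\Theta$ be the set of triples $\vartheta=(F,G,P)$ with $H^2(P,P_{F,G})\le\rho$ and $E_{F,G}h^2\le\sigma^2$. There is a randomized estimator, based on $N$ independent draws from $P$, such that*
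$$\sup_\Theta\Pr\{|\widehat\theta-E_{F,G}h|>28\sigma\epsilon\}\le3Ne^{-\ell}.$$

*Proof of Lemma 4.* Put $\theta=E_{F,G}h$ and $\Delta_0=28\sigma\epsilon$. We first show that, for every $a$, the hypotheses $\theta\le a$ and $\theta\ge a+\Delta_0$ can be tested within $\Theta$ with both error probabilities at most $e^{-\ell}$.

Suppose not. By Lemma 1, there are finitely supported priors $\varpi_0$ and $\varpi_1$ on the two hypotheses whose mixtures $P_i=\int P^{\otimes N}d\varpi_i$ satisfy
$$\alpha=\sum\min(P_0,P_1)>e^{-\ell}.$$
Let $Q=\min(P_0,P_1)/\alpha$. For $i=0,1$, define a distribution of $\vartheta$ and the observations $\mathbf O=(O^1,\dots,O^N)$ by
$$Q_i(\vartheta,\mathbf o)=\varpi_i(\vartheta)P^{\otimes N}(\mathbf o)\,Q(\mathbf o)/P_i(\mathbf o),$$
with $0/0=0$. Under either $Q_i$, the observations have the same distribution $Q$. Extend $Q_i$ by drawing $\xi$ from $F$, given $(\vartheta,\mathbf O)$.

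Because $Q/P_i\le e^{\ell}$, the chain rule for $\mathrm{KL}$ gives
$$\sum_{j=1}^NE_{Q_i}\mathrm{KL}\{Q_i(O^j\in\cdot\mid\vartheta,O^{<j})\,\|\,P\}\le\ell.\tag{A.2}$$
The chain rule for mutual information gives
$$\sum_{j=1}^N\mathrm{I}_{Q_i}(\xi;O^j\mid O^{<j})=\mathrm{I}_{Q_i}(\xi;\mathbf O)\le r\log(3t^*).\tag{A.3}$$

Fix $j$ and a value $o^{<j}$ of positive $Q$-probability. Let $R$ be the conditional distribution of $O^j$, which is the same for both $i$. Let $\varpi_i'$ be the conditional distribution of $\vartheta$ under $Q_i$, and put $\mu_i=\int F\,d\varpi_i'$. Consider the four distributions
$$\int F\otimes P_{F,G}\,d\varpi_i',\qquad \int F\otimes P\,d\varpi_i',\qquad \int F\otimes Q_i(O^j\in\cdot\mid\vartheta,o^{<j})\,d\varpi_i',\qquad \mu_i\otimes R .$$
The third is the conditional distribution of $(\xi,O^j)$, and the fourth is the product of its marginals. The squared Hellinger distance between the first two is at most $\rho$. For the next two consecutive pairs, it is at most the $j$th terms of (A.2) and (A.3), respectively, evaluated at $o^{<j}$.

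Let $\eta_i$ be the Hellinger distance between the first and the fourth. Averaging over uniform $j$ and over $o^{<j}$ drawn from $Q$ gives $E\eta_i^2\le3\epsilon^2$. Hence some single choice of $(j,o^{<j})$ has $\eta_0^2+\eta_1^2\le6\epsilon^2$, and so $\eta_0+\eta_1\le\sqrt{12}\,\epsilon$.

For this choice, draw $\vartheta$ from $\varpi_i'$ and then $(\xi,\xi',D)$ from $F\otimes F\otimes G$. By Lemma 3, the resulting distribution of $\mathbf w$ is within $4\eta_i$ of $\Phi(R)$. Under it, $h$ has mean $\int\theta\,d\varpi_i'$ and second moment at most $\sigma^2$. Since $\varpi_i'$ is supported on hypothesis $i$, inequality (A.1) yields
$$\Delta_0\le\int\theta\,d\varpi_1'-\int\theta\,d\varpi_0'\le8\sigma(\eta_0+\eta_1)\le8\sqrt{12}\,\sigma\epsilon<\Delta_0 .$$
This contradiction proves that the tests exist.

Now perform the tests for $a=i\Delta_0$, over all integers $i$ with $|i|\le\lceil\sigma/\Delta_0\rceil$. There are at most $3N$ of them, since $\epsilon\ge N^{-1/2}$. Let $\widehat\theta$ be the smallest $a$ for which $\theta\le a$ is accepted, or zero if there is none. We have $|\theta|\le\sigma$, so $|\widehat\theta-\theta|\le\Delta_0$ whenever no test errs. $\square$

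*Proof of Proposition 1.* For each $k$, form a grid from $u_k$ and the $N$ values of $\min(T_k,D_k)$ in the first half. The grid points, and the open intervals that they leave, partition $(-\infty,u_k]$ into at most $t^*=2N+2$ cells. Label the cells in increasing order by elements of $\{1,\dots,t^*\}$, giving $u_k$ the label $t^*$.

By the quantile transformation, the probability that a new value of $\min(T_k,D_k)$ falls in a given open cell is at most the largest spacing of $N$ uniform variables. That spacing exceeds $x$ with probability at most $(N+1)e^{-Nx}$. Let $\mathcal E$ be the event that all open cells, for all $k$, have probability at most $ML/n$. For large enough $M$, we have $\Pr(\mathcal E)\ge1-n^{-3}/3$.

Condition on the first half and on $\mathcal E$. Keep only the components on which $h$ depends. Let $F$ and $G$ be the distributions of $\xi$ and $D$ after times are replaced by labels. This replacement does not change $\mathbf w$. Let $P$ be the distribution of an observation from the second half after its times are replaced by labels.

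Labeling commutes with (3.1), unless $T_k$ and $D_k$ lie in the same open cell for some $k$. By independence and $\Pr(D_k=u_k)\ge\nu^2$, for a given $k$ this has probability at most
$$\max_{\mathcal I}\Pr(T_k\in\mathcal I)\le\nu^{-2}\max_{\mathcal I}\Pr\{\min(T_k,D_k)\in\mathcal I\}\le ML/n,$$
where $\mathcal I$ ranges over the open cells. Thus $H^2(P,P_{F,G})\le MrL/n$. Apply Lemma 4 with this value of $\rho$, noting that $\log(3t^*)\le ML$ and $3N\le n\le8N$. $\square$

Let $\mathcal V$ be the set of unit vectors with at most $b$ nonzero entries, and put $f_{\mathbf v}(\mathbf w)=\mathbf v^{\mathrm T}\mathbf B(\mathbf w)\mathbf v$.

**Lemma 5.** *There is a constant $M_1=M_1(\nu)$ such that the following holds with $\beta^2=M_1K\widehat\Gamma bL$. Let $\mathbf v\in\mathcal V$, and let two distributions on $\{0,\pm1\}^d$ both satisfy $\|E\mathbf w\mathbf w^{\mathrm T}\|_b\le K$. Then, for each $j=0,\dots,J$, some $g_j\in\mathcal G_j$ satisfies $E(g_j-f_{\mathbf v})^2\le\beta^22^{-j}$ under both distributions.*

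*Proof of Lemma 5.* Work under either distribution, and write $\mathbf B=\mathbf B(\mathbf w)$ and $f=f_{\mathbf v}$. The entries of $\widehat{\mathbf A}$ lie in $[1,\nu^{-2}]$, so $\widehat\Gamma\ge1$ and
$$E(\mathbf B\mathbf v)_k^2\le E\Big(\sum_l\widehat A_{kl}v_lw_l\Big)^2\le\nu^{-4}K.\tag{A.4}$$
Summing over the support of $\mathbf v$ gives $Ef^2\le\nu^{-4}Kb$, which settles $j=0$.

Next, factor $\widehat A_{kl}=\langle\alpha_k,\alpha_l'\rangle$ optimally on the support of $\mathbf v$. Then
$$f=\Big\langle\sum_kv_kw_k\alpha_k,\sum_lv_lw_l\alpha_l'\Big\rangle,\qquad E\Big\|\sum_kv_kw_k\alpha_k\Big\|^2\le K\max_k\|\alpha_k\|^2,$$
and likewise for $\alpha'$. Therefore
$$E|f|\le K\widehat\Gamma.\tag{A.5}$$

Let $j\ge1$ and $r=2^j$. Since $\|\mathbf v\|_1\le\sqrt b$, we can draw $\zeta_1,\dots,\zeta_r$ independently, each equal to $\operatorname{sgn}(v_k)\mathbf e_k$ with probability $|v_k|/\sqrt b$ and to $\mathbf 0$ otherwise. Then $\mathbf a=r^{-1}\sqrt b\sum_i\zeta_i$ lies in $\mathcal N_j$ and has mean $\mathbf v$. Let $\mathbf a'$ be an independent copy. Write $\mathbf a^{\mathrm T}\mathbf B\mathbf a'=f+R_1+R_2$, where
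$$R_1=(\mathbf a+\mathbf a'-2\mathbf v)^{\mathrm T}\mathbf B\mathbf v,\qquad R_2=(\mathbf a-\mathbf v)^{\mathrm T}\mathbf B(\mathbf a'-\mathbf v).$$
By (A.4), with the expectation now also over $\mathbf a$ and $\mathbf a'$,
$$ER_1^2\le\frac{2b}{r}\sum_k\frac{|v_k|}{\sqrt b}E(\mathbf B\mathbf v)_k^2\le\frac{MKb}{r}.$$

Put $x^2=12bL/r$. For a fixed vector $\mathbf z$, Hoeffding's inequality gives
$$\Pr\{|\mathbf z^{\mathrm T}(\mathbf a-\mathbf v)|>x\|\mathbf z\|_\infty\}\le2e^{-rx^2/(2b)}=2e^{-6L}.$$
Apply this first to $\mathbf a'$ and each row of $\mathbf B$, and then to $\mathbf a$ and $\mathbf z=\mathbf B(\mathbf a'-\mathbf v)$. We find that $|R_2|\le\nu^{-2}x^2=\lambda_j$, except with probability at most $2(d+1)e^{-6L}$. Since always $|R_2|\le4\nu^{-2}b$, and $r\le2n$, it follows that $E(|R_2|-\lambda_j)_+^2\le Mb/r$.

The function $\psi_j$ is nondecreasing, is 1-Lipschitz, and vanishes on $[-\lambda_j,\lambda_j]$. If $|e|\le\lambda_j$, then $\psi_j(f+e)$ lies between $0$ and $f$, and within $2\lambda_j$ of $f$. Hence $\{\psi_j(f+e)-f\}^2\le2\lambda_j|f|$. Taking $e$ to be $R_2$ truncated at $\pm\lambda_j$, we obtain
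$$|\psi_j(\mathbf a^{\mathrm T}\mathbf B\mathbf a')-f|\le|R_1|+(|R_2|-\lambda_j)_++(2\lambda_j|f|)^{1/2}.$$
By (A.5) and the bounds above, the right side has mean square at most $MK\widehat\Gamma bL/r$. Add these bounds for the two distributions, and choose $(\mathbf a,\mathbf a')$ at which the sum is at most its average. $\square$

**Lemma 6.** *Under (C2) and (C3), $\gamma(1/\boldsymbol\Pi)$ is bounded in terms of $\nu,\pi,\omega$.*

*Proof of Lemma 6.* Let $\boldsymbol\Omega_1$ and $\boldsymbol\Omega_2$ be the matrices $E(\boldsymbol\chi\boldsymbol\chi^{\mathrm T})$ for the two vectors in (C3). Their entries are at least $\nu$, and $\boldsymbol\Pi=\boldsymbol\Omega_1\circ\boldsymbol\Omega_1\circ\boldsymbol\Omega_2\circ\boldsymbol\Omega_2$. By submultiplicativity, it suffices to bound $\gamma(1/\boldsymbol\Omega)$ for either matrix $\boldsymbol\Omega$.

In case (a), write $\Omega_{kl}=(E\chi_k)(E\chi_l)(1+V_{kl})$. The matrix $\mathbf V$ is positive semidefinite, with diagonal entries at most $(1-\pi)/\pi<1$. The entrywise geometric series gives
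$$\gamma(1/\boldsymbol\Omega)\le\pi^{-2}\sum_{i\ge0}\Big(\frac{1-\pi}{\pi}\Big)^i=\frac1{\pi(2\pi-1)}.$$

In case (b), put $f_k=E(\chi_k\mid U)$ and $\Omega'_{kl}=E(f_kf_l)$. Nondecreasing functions of $U$ have nonnegative covariance, so $\Omega'_{kl}\ge\nu^2$. The rows of $1/\boldsymbol\Omega-1/\boldsymbol\Omega'$ have norm at most $\nu^{-3}\omega$, so it remains to bound $\gamma(1/\boldsymbol\Omega')$.

The $L^2$ covering numbers of monotone functions with values in $[0,1]$ are bounded uniformly in the underlying distribution (van der Vaart and Wellner, 1996, Theorem 2.7.5). We can therefore split the indices into at most $M$ groups, within each of which the $f_k$ are at $L^2$ distance at most $\nu^2/4$. On the block given by two groups, with representatives $k_0$ and $l_0$,
$$\Omega'_{kl}=\Omega'_{k_0l_0}+E\{(f_k-f_{k_0})f_l\}+E\{f_{k_0}(f_l-f_{l_0})\}.$$
The first term is a constant that is at least $\nu^2$. The other two together have $\gamma$-norm at most $\nu^2/2$. By the geometric series, the reciprocal of the block has $\gamma$-norm at most $2\nu^{-2}$. Summing over the blocks completes the proof. $\square$

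We now prove the theorems, beginning with the most general one.

*Proof of Theorem 3.* By Hoeffding's inequality, with probability at least $1-n^{-3}/3$,
$$\max_{k,l}|\widehat\Pi_{kl}-\Pi_{kl}|\le M\sqrt{L/n}.\tag{A.6}$$
Condition on a first half for which (A.6) and $\mathcal E$ hold. Since $n\ge bL$ and $\Gamma\ge1$,
$$\widehat\Gamma\le\Gamma+M\sqrt{bL/n}\le M\Gamma.$$

Let $\mathbb P$ be the true distribution of $\mathbf w$. For $\mathbf v\in\mathcal V$,
$$E_{\mathbb P}(\mathbf v^{\mathrm T}\mathbf w)^2=E\{(\mathbf m\circ\mathbf v)^{\mathrm T}\mathbf S(\mathbf m\circ\mathbf v)\}\le K.$$
Each $h\in\mathcal H_j$ depends on at most $3\cdot2^j$ components, and $|\mathcal H_j|\le(2d+1)^{3\cdot2^j}\le\exp(3\cdot2^jL)$. The error bound in Proposition 1 is then $M_0\sigma_j(9\cdot2^jL/n)^{1/2}=\Delta$. Hence $\mathbb P$ is feasible, except with probability at most
$$\sum_{j\ge1}n\exp(-3\cdot2^jL)\le n^{-3}/3 .$$

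Suppose that $\mathbb P$ is feasible, and let $\mathbb Q$ be the feasible distribution that was chosen. Fix $\mathbf v\in\mathcal V$, and apply Lemma 5 to $\mathbb P$ and $\mathbb Q$. The increment $g_j-g_{j-1}$ belongs to $\mathcal H_j$. Under both distributions, its root mean square is at most $(1+\sqrt2)\beta2^{-j/2}\le\sigma_j$. Its two expectations therefore differ by at most $2\Delta$. Summing the increments gives
$$|E_{\mathbb Q}f_{\mathbf v}-E_{\mathbb P}f_{\mathbf v}|\le2J\Delta+2\beta2^{-J/2}\le ML^2\sqrt{K\Gamma b/n}.$$
By (3.2), this bounds $\|\widehat{\mathbf S}-\widehat{\mathbf A}\circ\boldsymbol\Pi\circ\mathbf S\|_b$.

It remains to compare $\widehat{\mathbf A}\circ\boldsymbol\Pi\circ\mathbf S$ with $\mathbf S$. By (A.6), their entries differ by at most $M|S_{kl}|\sqrt{L/n}$. A $b\times b$ principal submatrix $\mathbf S_0$ of $\mathbf S$ satisfies $(\mathbf S_0^2)_{kk}\le KS_{kk}\le K$, so its absolute row sums are at most $\sqrt{Kb}$. The norm of a symmetric matrix is at most its largest absolute row sum. Thus
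$$\|\widehat{\mathbf A}\circ\boldsymbol\Pi\circ\mathbf S-\mathbf S\|_b\le M\sqrt{KbL/n},$$
which proves the error bound. The row bound for $\gamma$ gives $\Gamma\le\nu^{-2}\sqrt b$, and Lemma 6 gives the last claim. $\square$

*Proof of Theorem 1.* Since $d\le n$, we have $L\le2\log n$, and the probability bound follows from Theorem 3. Always $\|\widehat{\mathbf S}-\mathbf S\|\le(\nu^{-2}+1)d$. The exceptional event therefore contributes at most $Md^2n^{-3}\le Md/n$ to the mean squared error.

For the second part, suppose that $e=\|\widehat{\mathbf S}-\mathbf S\|\le\kappa/2$, which holds with probability tending to one. Let $\mathbf S_1$ be the block diagonal part of $\mathbf S$, and $\mathbf S_2=\mathbf S-\mathbf S_1$. The canonical correlations are the leading generalized eigenvalues associated with the quotient $\mathbf z^{\mathrm T}\mathbf S_2\mathbf z/\mathbf z^{\mathrm T}\mathbf S_1\mathbf z$, which lies in $[-1,1]$.

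For a unit vector $\mathbf z$, replacing $\mathbf S$ with $\widehat{\mathbf S}$ changes the numerator and the denominator by at most $e$ each, and leaves the denominator at least $\kappa/2$. The quotient thus changes by at most $4e/\kappa$. By the Courant–Fischer theorem, $\max_j|\widehat\tau_j^c-\tau_j^c|\le4e/\kappa$.

Finally, the inverses of the estimated diagonal blocks have norm at most $2/\kappa$, and differ from the true inverses by at most $2e/\kappa^2$. Replacing the four factors of $\boldsymbol\Lambda$ one at a time bounds $\|\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda\|$ by $e$ times a constant depending on $K$ and $\kappa$. $\square$

*Proof of Theorem 2.* By shifting each variable, we may take $u_k=5$. Here $M$ denotes absolute constants, and $c_0>0$ is a sufficiently small absolute constant.

(i) By symmetry, assume $q\ge p$. Let $C_k=5$, so that there is no censoring. Start from independent $\widetilde Z_k\in\{4,5\}$ with $\Pr(\widetilde Z_k=5)=3/4$. Let $z_k$ be $\widetilde Z_k$ standardized, so that $|z_k|\le\sqrt3$. For signs $\varepsilon_{p+1},\dots,\varepsilon_d$ and $t=c_0/\sqrt{\max(n,d)}$, reweight this distribution by the density
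$$\prod_{l>p}(1+t\varepsilon_lz_1z_l).$$

The marginal distributions do not change. For distinct $l,l'>p$, we have $Ez_1z_l=t\varepsilon_l$ and $Ez_lz_{l'}=t^2\varepsilon_l\varepsilon_{l'}$, and all other covariances vanish. Since $\mathbf S=\tfrac38\operatorname{Cov}(\mathbf z)$, all these models lie in $\mathcal P$.

Changing one sign gives a $\chi^2$ divergence of at most $Mt^2$ per subject, and hence a total variation distance of at most $1/2$ between the samples. The first row of $\mathbf S_{\mathbf{XY}}$ has entries $3t\varepsilon_l/8$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the worst-case mean squared Euclidean error in this row is at least a constant times $qt^2$. The spectral norm dominates the norm of a row, and $q\ge d/2$, so (i) follows.

(ii) Let $U$, $V$, and $\varepsilon$ be independent and uniform on $\{0.85,0.9,0.95\}$, $\{0.8,0.9,1\}$, and $\{-1,1\}$, respectively. Given these variables, let all $\widetilde Z_k$ and $C_k$ be independent. Let $C_k=5$ with probability $V$, and $C_k=2$ otherwise. Let $\widetilde Z_k$ take the values $1,3,5$ with probabilities
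$$(\pi_1,\pi_2,\pi_3)=\big(1-U,\ \ 5U/4-1+\varepsilon\sqrt t,\ \ 1-U/4-\varepsilon\sqrt t\big).$$
Call this model $\mathsf M_t$. We compare $\mathsf M_0$ with $\mathsf M_t$ for $t=c_0/\max(\sqrt n,d)$. They have the same censoring distribution.

Given the latent variables of two subjects, the signs $s_k$ are independent, with mean
$$(\pi_2+\pi_3)(\pi_1'+\pi_2')-(\pi_1+\pi_2)(\pi_2'+\pi_3')=\sqrt t\,(U\varepsilon'-U'\varepsilon).$$
Thus every off-diagonal entry of $\mathbf S$ equals $\theta_t=2tE(U^2)\in[t,2t]$. Every diagonal entry equals $1-0.1^2-0.125^2-0.775^2=0.37375$. The horizon is reached with probabilities $0.775$ and $0.9$, so both models lie in $\mathcal P$.

Given the latent variables of one subject, $(Z_k,\delta_k)$ takes the values $(1,1),(2,0),(3,1),(5,1)$ with probability vector $\boldsymbol\varphi(U,V)+\varepsilon\sqrt t\,V\mathbf c$, where
$$\boldsymbol\varphi(U,V)=\big(1-U,\ U(1-V),\ V(5U/4-1),\ V(1-U/4)\big)^{\mathrm T},\qquad \mathbf c=(0,0,1,-1)^{\mathrm T}.$$
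The joint distribution of any two observed components under $\mathsf M_t$ is therefore the table
$$E(\boldsymbol\varphi\boldsymbol\varphi^{\mathrm T})+tE(V^2)\mathbf c\mathbf c^{\mathrm T}.\tag{A.7}$$

Because $U$ and $V$ each take three values, there are functions $g_1$ and $g_2$ such that
$$E\{g_1(U)U^i\}=I(i=0),\qquad E\{g_2(V)V^i\}=E(V^2)I(i=2),\qquad i=0,1,2.$$
The entries of $\boldsymbol\varphi\boldsymbol\varphi^{\mathrm T}$ have degree at most two in each variable, and $\boldsymbol\varphi(0,V)=(1,0,0,0)^{\mathrm T}-V\mathbf c$. Hence
$$E\{g_1(U)g_2(V)\boldsymbol\varphi\boldsymbol\varphi^{\mathrm T}\}=E(V^2)\mathbf c\mathbf c^{\mathrm T}.$$

Let $\mathsf M'$ be $\mathsf M_0$ reweighted by the density $1+tg_1(U)g_2(V)$. This auxiliary distribution need not have independent censoring. Under it, any two observed components have exactly the distribution (A.7). Moreover, the likelihood ratio of $n$ subjects under $\mathsf M'$ relative to $\mathsf M_0$ has second moment at most $(1+Mt^2)^n\le2$.

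Let $\bar S$ be the average of the $pq$ entries of a pairwise estimator $\widehat{\mathbf S}_{\mathbf{XY}}$. We may assume that the estimator has finite risk under both models. Each entry has the same distribution under $\mathsf M'$ as under $\mathsf M_t$, so $\bar S$ has the same mean under both. Let $e$ be the larger of its root mean squared errors under $\mathsf M_0$ and $\mathsf M_t$. By the Cauchy–Schwarz inequality,
$$t\le\theta_t\le e+|E_{\mathsf M_t}\bar S|=e+|E_{\mathsf M'}\bar S|\le e+(2E_{\mathsf M_0}\bar S^2)^{1/2}\le3e .$$
The spectral norm of a $p\times q$ matrix is at least $\sqrt{pq}$ times the absolute value of its average entry. The worst-case risk is therefore at least $pq\,t^2/9$, which proves (ii). $\square$
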